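# Suffix Substitution and Locally Testable Control Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Fernau and Sempere on the identifiability and the hierarchy of the language families defined by strictly locally testable control sets. A single substitution property characterizes these families and yields the learner, the inclusions and their strictness. One inclusion in the published statement is false. We refute it and determine exactly which inclusions hold.

**Keywords:** Formal languages, control sets, local testability, learning from positive data.

## 1 Introduction

In this paper, we study the families $\mathcal C(k,\ell)=\mathrm{CONTROL}(\mathcal G_{0,k},\ell\text{-TLSS})$ of Fernau and Sempere [2]. Membership in one of their languages is decided by cutting a word into blocks of length $k$ and inspecting $\ell$ consecutive blocks at a time.

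The learning model is Gold's identification in the limit [4]:

- The learner receives an enumeration of the target language and outputs a hypothesis after each word.
- The hypotheses must stabilize on a correct description that does not depend on the enumeration.
- The learner is *efficient* if it computes each hypothesis in time polynomial in the total length of the words received.

Theorem 7 of [2], the main technical result of that paper, states that every $\mathcal C(k,\ell)$ is efficiently identifiable and that

1. $\mathcal C(1,\ell)=\ell\text{-TLSS}\subsetneq\mathcal C(\ell,2)$,
2. $\mathcal C(k,\ell)\subsetneq\mathcal C(k,\ell+1)$,
3. $\mathcal C(k,\ell)\subsetneq\mathcal C(k+1,\ell)$,
4. $\mathcal C(k,\ell)\subsetneq\mathcal C(k\ell,2)$.

This cannot be proved exactly as printed. **Item 3 is false for every $k\ge2$**, as the language $(a^k)^*$ shows. Also, the equality in item 1 needs the usual convention on short words, which the definition in [2] omits (Remark 6). We prove that equality under the usual convention, item 3 for $k=1$ together with a replacement for all $k$, and every other assertion as printed.

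The proof in [2], which is the only one we know, obtains item 1 by translating one system of tests into another. It normalizes the tests and then treats short words, prefixes, subwords and suffixes separately. The inclusions in items 2–4 are left to the reader, and identifiability rests on an external algorithm. We avoid the translation by characterizing $\mathcal C(k,\ell)$ through one implication. Each inclusion then holds because the larger family demands fewer instances of that implication, and the singleton $\{a^{k\ell}\}$ makes all of them strict.

The closest earlier work is the following:

- The characterization of strictly locally testable languages by suffix substitution is classical; see de Luca and Restivo [1] and Rogers and Pullum [7]. Our Lemma 4 adapts it to blocks.
- Learning by collecting the subwords seen so far is the method of García and Vidal [3]; see also [5,6].
- Learning through control sets goes back to Takada [9]. Related locally testable even linear families are studied in [8].

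No result from these papers is assumed in our proofs.

## 2 Formal Language Definitions

Notations: Alphabets are finite and nonempty, and $k,\ell\ge1$. The empty word is $\lambda$, and $|w|$ is the length of $w$. The sets $\Sigma^k$, $\Sigma^{<k}$ and $\Sigma^{\le k}$ consist of the words of the indicated lengths. Subwords are contiguous.

**Definition 1.** *A language over $\Sigma$ belongs to $\ell$-TLSS if, on all words of length at least $\ell-1$, it agrees with a language*
$$\langle I,F,T\rangle=(I\Sigma^*\cap\Sigma^*F)\setminus\Sigma^*T\Sigma^*,\qquad I,F\subseteq\Sigma^{<\ell},\quad T\subseteq\Sigma^\ell .$$

This is the usual family of languages that are $\ell$-testable in the strict sense, as in [6].

The grammar of $\mathcal G_{0,k}$ over $\Sigma$ has the rules $S\to bS$ for $b\in\Sigma^k$ and the *terminating* rules $S\to z$ for $z\in\Sigma^{<k}$. We name them $[b]$ and $[z]$ and regard them as the letters of an alphabet $\Delta$. Every word factors uniquely as $w=b_1\cdots b_rz$ with $|b_i|=k$ and $|z|<k$. Its derivation is recorded by the *control word*
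$$c(w)=[b_1]\cdots[b_r][z].$$
A control word has exactly one terminating letter, namely its last. For $u=b_1\cdots b_r$ we put $\bar u=[b_1]\cdots[b_r]$, so that $c(uv)=\bar u\,c(v)$.

**Definition 2.** *$\mathcal C(k,\ell)$ is the family of all languages $c^{-1}(R)$, over any alphabet, with $R\in\ell$-TLSS.*

## 3 Suffix Substitution for Control Sets

**Definition 3.** *A language $L$ is $(k,m)$-closed if*
$$uxv\in L\ \text{ and }\ u'xv'\in L\quad\Longrightarrow\quad uxv'\in L\tag{1}$$
*whenever $|x|\ge m$ and $k$ divides both $|u|$ and $|u'|$.*

It suffices to check (1) for $|x|=m$, since the rest of $x$ can be moved into $v$ and $v'$.

The *head* of a control word is its prefix of length $\ell-1$, or the whole word if it is shorter. For $X\subseteq\Sigma^*$, let $I_X$ be the set of heads of the words in $c(X)$, and let $A_X$ be the set of their subwords of length $\ell$. Define the control set
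$$R_X=\langle I_X,\{\lambda\},\Delta^\ell\setminus A_X\rangle .$$
It consists of the words that have a prefix in $I_X$ and whose subwords of length $\ell$ all lie in $A_X$.

**Lemma 4.** *A language $L$ belongs to $\mathcal C(k,\ell)$ iff it is $(k,k(\ell-1))$-closed. In that case, $L=c^{-1}(R_L)$.*

*Proof.* Every $R\in\ell$-TLSS is $(1,\ell-1)$-closed. Indeed, for $|x|=\ell-1$, the word $uxv'$ shares its first $\ell-1$ letters with $uxv$ and its last $\ell-1$ letters with $u'xv'$, and each of its subwords of length $\ell$ lies in $ux$ or in $xv'$. Applying this to $c(uxv)=\bar u\,\bar x\,c(v)$ and $c(u'xv')=\bar u'\,\bar x\,c(v')$, where now $|x|=k(\ell-1)$, shows that $c^{-1}(R)$ is $(k,k(\ell-1))$-closed.

Conversely, let $L$ be $(k,k(\ell-1))$-closed. Clearly $c(L)\subseteq R_L$. Suppose that $c(w)\in R_L$, so that $c(w)$ begins with some $h\in I_L$. Let $p$ be the longest prefix that $c(w)$ shares with a word of $c(L)$; it begins with $h$. If $p$ contains a terminating letter, then both control words equal $p$, and $w\in L$ as required.

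Otherwise, $|h|=\ell-1$, and $p$ is followed in $c(w)$ by a letter $d$. Write $p=\bar u\,\bar x$ with $|\bar x|=\ell-1$. Then $uxv\in L$ for some $v$. As $\bar xd\in A_L$, some word of $c(L)$ has the form $\bar u'\,\bar x\,c(v')$ with $c(v')$ beginning with $d$. Thus $u'xv'\in L$, and (1) gives $uxv'\in L$. But $c(uxv')$ begins with $pd$, contradicting the choice of $p$. □

## 4 The Hierarchy and Learning from Positive Data

**Theorem 5.** *For all $k,\ell\ge1$, the family $\mathcal C(k,\ell)$ is efficiently identifiable from positive data. Furthermore:*

1. $\mathcal C(1,\ell)=\ell\text{-TLSS}\subsetneq\mathcal C(\ell,2)$.
2. $\mathcal C(k,\ell)\subsetneq\mathcal C(k,\ell+1)$.
3. *$\mathcal C(k,\ell)\subsetneq\mathcal C(jk,\ell)$ for all $j\ge2$, whereas $\mathcal C(k,\ell)\not\subseteq\mathcal C(k+1,\ell)$ if $k\ge2$.*
4. $\mathcal C(k,\ell)\subsetneq\mathcal C(k\ell,2)$.

*Proof.* *Identification.* On the sample $X$, output the sorted lists $I_X$ and $A_X$ as a description of $c^{-1}(R_X)$. This takes polynomial time. As the target $L$ is enumerated, these sets increase to the finite sets $I_L$ and $A_L$, which describe $L$ by Lemma 4.

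*Inclusions in 2–4.* By definition, a $(k,m)$-closed language is $(k',m')$-closed whenever $k\mid k'$ and $m\le m'$. Lemma 4 therefore gives
$$k\mid k'\ \text{ and }\ k(\ell-1)\le k'(\ell'-1)\quad\Longrightarrow\quad\mathcal C(k,\ell)\subseteq\mathcal C(k',\ell').\tag{2}$$
This applies to $(k',\ell')=(k,\ell+1)$, $(jk,\ell)$ and $(k\ell,2)$.

*Separations in 2–4.* Taking $u=v'=a^k$, $x=a^{n-k}$ and $u'=v=\lambda$ in (1) gives
$$a^n\in L\in\mathcal C(k,\ell)\ \text{ and }\ n\ge k\ell\quad\Longrightarrow\quad a^{n+k}\in L.\tag{3}$$
Hence $\{a^{k\ell}\}\notin\mathcal C(k,\ell)$. In all three cases, $k\ell<k'\ell'=k'+k'(\ell'-1)$. So for this singleton and the parameters $(k',k'(\ell'-1))$, the premise of (1) forces $u=u'=\lambda$, and (1) holds trivially. Thus $\{a^{k\ell}\}\in\mathcal C(k',\ell')$.

The language $(a^k)^*$ is $(k,0)$-closed, so it lies in $\mathcal C(k,\ell)$. By (3), it can lie in a family $\mathcal C(k',\ell')$ only if $k\mid k'$. For $k\ge2$, this excludes $k'=k+1$.

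*Item 1.* We saw that the languages of $\ell$-TLSS are $(1,\ell-1)$-closed, so they lie in $\mathcal C(1,\ell)$. Conversely, let $L\in\mathcal C(1,\ell)$. Identify $[a]$ with $a$ for $a\in\Sigma$, so that $c(w)=w[\lambda]$. On words of length at least $\ell-1$, the language $L=c^{-1}(R_L)$ agrees with
$$\big\langle\, I_L\cap\Sigma^*,\ \{s\in\Sigma^{\ell-1}\mid s[\lambda]\in A_L\},\ \Sigma^\ell\setminus A_L\,\big\rangle .$$
This proves the equality. The strict inclusion is item 4 for $k=1$. □

*Remark 6.* Definition 2 of [2] is narrower than ours: it admits only the languages $\langle I,F,T\rangle$ themselves. Since $R_L$ has this form, Lemma 4 shows that both definitions give the same families $\mathcal C(k,\ell)$. So all of Theorem 5 except the equality in item 1 also holds under the narrow definition.

For $\ell=1$, the definitions coincide. For $\ell\ge2$, the equality fails under the narrow one. The singleton $\{a^{\ell-2}\}$ lies in $\mathcal C(1,\ell)$, but any $\langle I,F,T\rangle$ containing $a^{\ell-2}$ also contains $a^{\ell-1}$.

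*Remark 7.* If right-linear grammars are preferred as hypotheses, the learner can write its two lists as the following rules, with start symbol $Z$:

- $Z\to w$ for $c(w)\in I_X$, and $Z\to xZ_x$ for $\bar x\in I_X$;
- $Z_x\to bZ_y$ for $\bar x[b]\in A_X$ with $|b|=k$, where $y$ is the suffix of $xb$ of length $|x|$;
- $Z_x\to z$ for $\bar x[z]\in A_X$ with $|z|<k$.

A derivation checks the head of the control word and then its subwords of length $\ell$ from left to right. The grammar therefore generates $c^{-1}(R_X)$.

## 5 Further Consequences

One more example shows that (2) accounts for every inclusion between these families.

**Theorem 8.** *$\mathcal C(k,\ell)\subseteq\mathcal C(k',\ell')$ iff $k\mid k'$ and $k(\ell-1)\le k'(\ell'-1)$.*

*Proof.* Sufficiency is (2), and $(a^k)^*$ showed that $k\mid k'$ is necessary. Suppose that $m=k(\ell-1)>k'(\ell'-1)$. Let $L\subseteq\{a,b\}^*$ consist of the words without the subword $ba^{m-1}b$. It belongs to $(m+1)$-TLSS, so it is $(1,m)$-closed and hence lies in $\mathcal C(k,\ell)$. The choice
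$$u=a^{k'-1}b,\qquad x=a^{m-1},\qquad v'=b,\qquad u'=v=\lambda$$
violates (1), so $L\notin\mathcal C(k',\ell')$. □

The permutation method of [2] carries these results over to non-regular languages. Let $\Psi$ rearrange the letters of every word of length $n$ according to a permutation $\psi_n$, and assume that $\Psi$ and $\Psi^{-1}$ are computable in polynomial time. For example, $\Psi(a_1\cdots a_n)=a_1a_3a_5\cdots a_6a_4a_2$ maps $(ab)^*\in\mathcal C(2,1)$ to $\{a^nb^n\mid n\ge0\}$.

**Corollary 9.** *Every family $\Psi(\mathcal C(k,\ell))$ is efficiently identifiable, and the inclusions between these families are exactly those given by Theorem 8.*

*Proof.* As $\Psi$ is a bijection on each $\Sigma^*$, it preserves inclusions and non-inclusions. Its inverse turns an enumeration of $\Psi(L)$ into one of $L$, in polynomial time and without changing lengths. Run the learner on the latter, and read each hypothesis as describing its image under $\Psi$. This last step is the argument of [2, Theorem 4], and it works for any efficiently identifiable family. □

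## 6 Conclusions

The family $\mathcal C(k,\ell)$ is governed by two numbers: the spacing $k$ of the positions at which suffixes may be exchanged, and the overlap $k(\ell-1)$ that an exchange requires. The families are ordered by divisibility of the first number and by size of the second. In particular, item 4 can be sharpened: for $\ell\ge2$, the least block length $k'$ with $\mathcal C(k,\ell)\subseteq\mathcal C(k',2)$ is $k(\ell-1)$.

It would be interesting to find an equally simple criterion when the control words are also permuted, as in [2, Section 5].
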